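# Ballots as error-correcting codes: the tradeoff between length and accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ agents hold rankings of $m$ alternatives whose average distance from a ground truth is $t$. Procaccia, Shah, and Zick showed that complete rankings let one recover the truth to within $2t$. We determine what deterministic elicitation can guarantee with shorter ballots. For every metric, we express the optimal error of sequential $b$-bit ballots, as $n\to\infty$, in terms of concentration of measure. The formula is exact if the output may be a lottery, and is within a factor of two otherwise. The optimal ratio of error to noise is $\Theta(1+\sqrt{m/b})$ for the Kendall tau, footrule, and Cayley distances, and $\Theta(1+(\log m)/b)$ for maximum displacement. For Kendall tau and footrule, every $n$, and $3\le\alpha\le\sqrt m$, guaranteeing error $\alpha t$ without knowing $t$ takes $\Theta(m\log m+nm/\alpha^2)$ bits in total. Without interaction it takes $\Theta(m\log m+nm\log m/\alpha^2)$ bits.

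*Keywords:* Social choice, Ground truth, Adversarial noise, Communication complexity, Concentration of measure

## 1. Introduction

When a crowd ranks designs or solutions by quality, its opinions can be viewed as noisy copies of a true ranking. The classical treatment of this problem postulates a distribution for the noise [25]. Procaccia, Shah, and Zick [21] assume only that the average distance between the opinions and the truth is at most $t$. They show that a ranking within $2t$ of the truth can always be found. They also show that this is essentially optimal for four standard metrics.

In their analogy, a voting rule is the decoder of an error-correcting code. The code itself is fixed: each agent transmits an entire ranking, so it is a repetition code. They observe that this is inefficient, but regard it as inherent in the setting. The central question of coding theory, the tradeoff between length and error correction, therefore goes unanswered. It is also a basic question for crowdsourcing, where one hopes to divide a large task into many small ones.

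**Our approach.** We let the designer choose the code. An agent may be asked any question about her ranking, and the question may depend on earlier answers. The noise model is unchanged. In particular, errors occur in the agents' minds *before* encoding, so appending parity checks to a ballot does not remove them. We ask:

> *If each agent contributes only $b$ bits, how close to the ground truth can we be sure to get?*

A code has *ratio* $\alpha$ if its error is always at most $\alpha$ times the average error of the agents. Throughout, questions and answers are deterministic.

**Our results.** We first prove a coding theorem for an arbitrary metric (Theorem 1). We define a quantity $\Gamma_b$ that measures how strongly distributions over rankings can concentrate. If sufficiently many agents answer one $b$-bit question each, in sequence, the optimal ratio tends to exactly $\Gamma_b$ when the output may be a lottery. Outputting a single ranking loses at most a factor of two.

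We then determine $\Gamma_b$ up to constant factors for all four metrics of [21] (Theorem 2). It is $\Theta(1+\sqrt{m/b})$ for Kendall tau, footrule, and Cayley, and $\Theta(1+(\log m)/b)$ for maximum displacement. Additional agents therefore cannot make up for short ballots.

For Kendall tau and footrule, we determine the total communication up to constant factors for every $n$ and every ratio between $2+\varepsilon$ and $\sqrt m$, with and without interaction (Theorem 3). The same bounds give the deterministic communication complexity of approximating Kemeny's rule within any factor from $4$ to $\sqrt m-1$. Together with Theorem 4, these results yield Table 1.

**Table 1.** Bits per agent needed for a sufficiently large constant ratio, when $t$ is unknown and $n$ is sufficiently large in terms of $m$.

| Metric | With interaction | Simultaneous ballots |
|---|---|---|
| Kendall tau, footrule | $\Theta(m)$ | $\Theta(m\log m)$ |
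| Cayley | $\Theta(m)$ | $\Theta(m)$ |
| Maximum displacement | $\Theta(\log m)$ | $\Theta(m\log m)$ |

Thus, for three of the metrics, the repetition code has optimal length up to a constant factor among simultaneous codes of constant ratio. For the same three metrics interaction beats it, in one case exponentially.

Finally, suppose that a bound $t\ge2$ is known and $n$ is at least a large constant times $m\log m$. For Kendall tau, footrule, and Cayley, the optimal error is then of order $t+\min\{t^2/b,\ t\sqrt{m/b}\}$, capped at the diameter, and interaction is unnecessary (Theorem 5).

**Related work.** Benadè et al. [1] extend the model of [21] to the selection of alternatives. Conitzer and Sandholm [6] study the communication needed to evaluate common voting rules exactly; see [8] for recent progress. Service and Adams [24] study the communication needed to approximate voting rules. The closest work in spirit is that of Mandal et al. [19], who optimize elicitation and aggregation jointly, and of Kempe [15]. Both trade communication against the welfare of a single winner. Sampling gives efficient randomized approximations for rank aggregation (see, e.g., [4]), but needs the errors to be placed independently of the sample. We know of no earlier bounds relating ballot length to accuracy in the model of [21].

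Our problem is a worst-case relative of the CEO problem of information theory [2], in which noise is independent. In distributed mean estimation, Davies et al. [7] obtain tight bounds when the inputs have a known diameter and each machine uses at least a constant number of bits per coordinate. Our tradeoffs extend far below one bit per alternative and assume only that the inputs are accurate on average. Section 5 borrows their idea of sending the color of a nearby lattice point.

The quantity $\Gamma_b$ is related to Gromov's observable diameter [12] and to average distortion [22]. Concentration of measure is also known to cause adversarial vulnerability in classification [18]. We credit individual tools where we use them.

## 2. Preliminaries

Let $A$ be a set of $m\ge2$ alternatives and $\mathcal L(A)$ the set of rankings of $A$. We identify a ranking $\sigma$ with its vector of positions $(\sigma(a))_{a\in A}$. For a metric $d$ and a profile $\pi=(\sigma_1,\dots,\sigma_n)$, let $d(\pi,z)=\frac1n\sum_i d(\sigma_i,z)$. For a nonempty set $Q$ of rankings, let $d(z,Q)=\min_{\sigma\in Q}d(z,\sigma)$. Logarithms are binary.

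We consider four metrics.

- The *Kendall tau distance* $d_{KT}$ counts oppositely ordered pairs.
- The *footrule distance* is $d_{FR}(\sigma,\tau)=\|\sigma-\tau\|_1$.
- The *maximum displacement distance* is $d_{MD}(\sigma,\tau)=\|\sigma-\tau\|_\infty$.
- The *Cayley distance* $d_{CY}$ is the least number of transpositions leading from one ranking to the other.

We have $d_{KT}\le d_{FR}\le2d_{KT}$ [9]. If $h$ counts the alternatives whose positions differ, then $h/2\le d_{CY}\le h$. Sorting a vector $y\in\mathbb R^A$ gives a ranking nearest to $y$ in $\ell_1$. Hence every ranking $\sigma$ satisfies

$$\|\mathrm{sort}(y)-\sigma\|_1\le2\|y-\sigma\|_1.\tag{1}$$

A *code* is a deterministic protocol in which agent $i$ knows $\sigma_i$ and the agents write bits on a public board. The transcript determines who writes next, when the protocol ends, and which ranking is output. The *cost* is the maximum length of a transcript. Two special cases will matter.

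- In a *one-pass* code with $b$-bit ballots, the agents speak in order and write $b$ bits each.
- In a *simultaneous* code, agent $i$ writes $e_i(\sigma_i)\in\{0,1\}^{b_i}$ for a fixed function $e_i$.

A code has *ratio* $\alpha$ if its output $y$ satisfies $d(y,\sigma^*)\le\alpha\,d(\pi,\sigma^*)$ for all $\pi$ and $\sigma^*$. This definition does not assume that the noise level is known.

**Example 1.** Suppose that each agent answers $b$ pairwise comparisons, chosen adaptively. On a unanimous profile, a code of finite ratio must output the common ranking. One of its $m-1$ adjacent pairs is shown to at most $nb/(m-1)$ agents. Swap this pair in the ground truth and in the rankings of all the other agents. The transcript is unchanged, so the Kendall tau ratio is at least $(m-1)/b$. Optimal ballots will do quadratically better.

We need three lemmas, all based on standard arguments.

**Lemma 1.** *The profiles that produce a given transcript form a product $Q_1\times\dots\times Q_n$. If the code has ratio $\alpha$ and outputs $y$ on this transcript, then*

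$$d(y,z)\le\frac\alpha n\sum_i d(z,Q_i)\quad\text{for all }z.\tag{2}$$

*If the cost is at most $nb$, then for every distribution $\mu$ over rankings, some transcript satisfies $\frac1n\sum_i\log(1/\mu(Q_i))\le b$.*

**Proof.** Each bit restricts only the ranking of its writer, which gives the product structure. For (2), give each agent $i$ the member of $Q_i$ nearest to $z$. Finally, there are at most $2^{nb}$ transcripts, so one of them has probability at least $2^{-nb}$ under $\mu^n$. □

The next lemma is Marton's coupling [20]. Here $H$ denotes entropy.

**Lemma 2.** *Let $Y$ be a random element of $\{0,1\}^q$, and let $\delta_j=1-H(Y_j\mid Y_{<j})$. One can couple $Y$ with a uniform $X\in\{0,1\}^q$ so that, in every set $S$ of coordinates, the expected number of disagreements is at most $(|S|\sum_{j\in S}\delta_j)^{1/2}$. In particular, the expected Hamming distance from $X$ to a set of density $2^{-\beta}$ is at most $\sqrt{q\beta}$.*

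**Proof.** Let $p_j=\Pr[Y_j=1\mid Y_{<j}]$. Using independent uniform $U_j\in[0,1]$, generate $Y_j=\mathbb 1[U_j\le p_j]$ and $X_j=\mathbb 1[U_j\le1/2]$. By the inequalities of Pinsker and Jensen, $\Pr[X_j\ne Y_j]=\mathbb E|p_j-1/2|\le\sqrt{\delta_j}$. Now apply Cauchy–Schwarz. If $Y$ is uniform on a set of density $2^{-\beta}$, then $\sum_j\delta_j=\beta$. □

To treat three metrics together, let $\phi(\sigma)$ be the position vector of $\sigma$ for Kendall tau and footrule, and its permutation matrix for Cayley. The integer vector $x=\phi(\sigma)-\phi(\tau)$ has at most $\min\{\|x\|_1,2m\}$ nonzero entries, and

$$d(\sigma,\tau)\le\|x\|_1\le4d(\sigma,\tau).\tag{3}$$

A *random sketch* $T$ of dimension $D$ [5] independently gives each coordinate a uniform sign and a uniform bucket in $\{1,\dots,D\}$. It returns the signed sum in each bucket. Always $\|Tx\|_1\le\|x\|_1$.

**Lemma 3.** *If $x$ has $u\ge1$ nonzero entries, then $\|Tx\|_1\ge\|x\|_1/(4\sqrt{1+u/D})$ with probability at least $1/16$.*

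**Proof.** For $j$ in the support of $x$, let $n_j$ count the nonzero entries in the bucket of $j$. Then $\mathbb En_j\le1+u/D$. With probability at least $1/2$, the mean of the $n_j$, weighted by $|x_j|$, is at most $2(1+u/D)$. Fix such buckets, and let $M$ be the sum of their Euclidean norms. By Cauchy–Schwarz and convexity,

$$M\ge\sum_j\frac{|x_j|}{\sqrt{n_j}}\ge\frac{\|x\|_1}{\sqrt{2(1+u/D)}}.$$

Over the signs, Khintchine's inequality gives $\mathbb E\|Tx\|_1\ge M/\sqrt2$, and Minkowski's gives $\mathbb E\|Tx\|_1^2\le M^2$. By the Paley–Zygmund inequality, $\|Tx\|_1\ge M/(2\sqrt2)$ with probability at least $1/8$. □

## 3. Worst-case optimal codes

A $b$-bit question is a partition $\mathcal Q$ of $\mathcal L(A)$ into at most $2^b$ nonempty cells. For a random ranking $Z\sim\mu$, define

$$R(\mu)=\min_{y\in\mathcal L(A)}\mathbb E\,d(Z,y),\qquad S_b(\mu)=\max_{\mathcal Q}\min_{Q\in\mathcal Q}\mathbb E\,d(Z,Q).$$

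If the truth is drawn from $\mu$, then $R(\mu)$ is the error of a decoder that learns nothing. The quantity $S_b(\mu)$ is the noise needed to force a fixed answer to the best question. Let $\Gamma_b$ be the least number such that

$$R(\mu)\le\Gamma_b\,S_b(\mu)\quad\text{for all }\mu.$$

The cell containing the minimizer $y$ shows that $S_b\le R$, so $\Gamma_b\ge1$. Separating the mode of $\mu$ from all other rankings gives $S_b(\mu)\ge\min\{R(\mu),d_{\min}/m!\}$, where $d_{\min}$ is the least positive distance. So $\Gamma_b$ is finite.

In the next theorem we also allow the output to be a lottery $\nu$, whose error $d(\nu,\sigma^*)$ is its expected distance from the truth.

**Theorem 1.** *Fix any metric on $\mathcal L(A)$ and an integer $b\ge1$.*

1. *For every $n$, a one-pass code with $b$-bit ballots cannot have ratio below $\Gamma_b$, even if it outputs a lottery.*
2. *For every $\varepsilon>0$ and all sufficiently large $n$, there is such a code with ratio $\Gamma_b+\varepsilon$ that outputs a lottery, and one with ratio $2\Gamma_b+\varepsilon$ that outputs a ranking.*

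If $2^b\ge m!$, then $\Gamma_b=1$, and we recover the bounds $t$ and $2t$ of [21] up to $\varepsilon$.

**Proof.** For part 1, fix $\mu$ and answer each question with a cell $Q_i$ satisfying $\mathbb E\,d(Z,Q_i)\le S_b(\mu)$. Inequality (2) also holds for lotteries. Averaging it over $z\sim\mu$ gives $R(\mu)\le\alpha S_b(\mu)$.

For part 2 we use Blackwell's approachability argument [3]. Maintain a vector $U$ indexed by rankings, initially zero. Before agent $i$ speaks, let $\mu$ be proportional to the positive part $U_+$, or arbitrary if $U_+=0$. Choose $y_i$ attaining $R(\mu)$, and ask a question attaining $S_b(\mu)$. On receiving the cell $Q_i$, add to $U$ the vector

$$u_i(z)=d(y_i,z)-\Gamma_b\,d(z,Q_i).$$

The definition of $\Gamma_b$ gives $\langle U_+,u_i\rangle\le0$. Therefore

$$\|(U+u_i)_+\|_2^2\le\|U_++u_i\|_2^2\le\|U_+\|_2^2+\|u_i\|_2^2.$$

The vectors $u_i$ are bounded independently of $n$, so in the end every entry of $U$ is at most $O(\sqrt n)$. Let $\nu$ be uniform over $y_1,\dots,y_n$. Since $\sigma_i\in Q_i$,

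$$d(\nu,\sigma^*)\le\Gamma_b\,d(\pi,\sigma^*)+\delta_n,$$

where $\delta_n\to0$ uniformly in $\pi$ and $\sigma^*$.

To remove $\delta_n$, fix a small $\eta>0$. If $\nu$ gives some ranking probability at least $1-\eta$, replace $\nu$ by that ranking. This multiplies the error by at most $1/(1-\eta)$. Whether or not we replace $\nu$, the error $e$ is now either zero or at least $\eta d_{\min}$. Once $\delta_n\le\eta^2d_{\min}$, we get $(1-\eta)e\le\Gamma_b\,d(\pi,\sigma^*)+\eta e$. The code thus has ratio $\Gamma_b/(1-2\eta)$.

Finally, a ranking $y$ minimizing $d(\nu,y)$ satisfies $d(y,\sigma^*)\le d(\nu,y)+d(\nu,\sigma^*)\le2d(\nu,\sigma^*)$. □

We next evaluate $\Gamma_b$.

**Theorem 2.** *For all $m\ge2$ and $b\ge1$,*

$$\Gamma_b=\begin{cases}\Theta\big(1+\sqrt{m/b}\big)&\text{for }d_{KT},\ d_{FR},\ d_{CY},\\ \Theta\big(1+(\log m)/b\big)&\text{for }d_{MD}.\end{cases}$$

*Moreover, any code with ratio $\alpha\ge1$ and cost $B$, with any number of rounds, has $B/n=\Omega(m/\alpha^2)$ in the first case and $1+B/n=\Omega((\log m)/\alpha)$ in the second.*

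### 3.1. Upper bounds

Fix $\mu$ with $R=R(\mu)>0$. We must find a question all of whose cells are far from $Z$ on average.

We may assume $b\ge5$, because $\Gamma_b$ is nonincreasing in $b$ and $S_1\ge S_5/32$. To see the latter, take a cell $Q$ of an optimal 5-bit question with $\mu(Q)\ge1/32$. Let $f=d(\cdot,Q)$ and $\bar f=\mathbb Ef(Z)\ge S_5$. Ask whether $f>\bar f$. The distances from $z$ to the two cells are at least $(\bar f-f(z))_+$ and $(f(z)-\bar f)_+$. These have the same expectation, and the first has expectation at least $\bar f/32$.

**The Kendall tau, footrule, and Cayley distances.** Let $D=b-1$, and let $Z'$ be an independent copy of $Z$. Then $\mathbb E\,d(Z,Z')\ge R$. By Lemma 3, (3), and averaging, some fixed sketch $T$ satisfies

$$\mathbb E\|T\phi(Z)-T\phi(Z')\|_1\ge\frac{R}{64\sqrt{1+2m/D}}.$$

Put $V(\sigma)=T\phi(\sigma)-\mathbb E\,T\phi(Z)$. Then $\rho=\mathbb E\|V(Z)\|_1$ is at least half the left side.

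Let $Q_0=\{\sigma:\|V(\sigma)\|_1\le\rho/2\}$. Divide the other rankings into cells $Q_s$ according to the sign vector $s\in\{\pm1\}^D$ of $V(\sigma)$. There are at most $2^D+1\le2^b$ cells. By (3), the nonempty ones satisfy

$$4d(z,Q_0)\ge\|V(z)\|_1-\rho/2,\qquad 4d(z,Q_s)\ge\rho/2-\langle s,V(z)\rangle.$$

Both right sides have expectation $\rho/2$. Hence $S_b(\mu)\ge\rho/8$, as required.

**The maximum displacement distance.** We grow regions, in the style of Indyk [14]. Let $G=2^{b-3}$, $K=\lceil\log_Gm\rceil$, and $s=R/(7K)$. Let $f_1,\dots,f_{2m}$ be the functions $\sigma\mapsto\pm(\sigma(a)-\mathrm{med}_a)$, where $\mathrm{med}_a$ is a median of $Z(a)$. Each is 1-Lipschitz and is positive with probability at most $1/2$.

We choose thresholds $\theta_1,\dots,\theta_{2m}$ in order. Define

$$F_j=\{\sigma:f_l(\sigma)\le\theta_l+s\text{ for all }l<j\},\qquad w_j(x)=\mu(F_j\cap\{f_j>x\}).$$

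Choose $\theta_j\in\{s,3s,\dots,(2K+1)s\}$ such that

$$w_j(\theta_j-s)\le G\,w_j(\theta_j+s)+1/m.$$

This is possible, since otherwise $w_j(0)>G^Kw_j(2Ks)>G^K/m\ge1$.

Let $P_j$ consist of the rankings for which $j$ is the first index with $f_j>\theta_j$, and let $P_0$ consist of the remaining rankings. For $j\ge1$, let $p_j$ be the probability that $Z$ is within distance $s$ of a member of $P_j$. Then $p_j\le w_j(\theta_j-s)\le1/2$. The sets $F_j\cap\{f_j>\theta_j+s\}$ are disjoint, so $\sum_jp_j\le G+2$.

Give $P_j$ weight $p_j$, and repeatedly merge two sets of weight at most $1/4$, adding their weights. We end with at most $4G+9$ cells, each of weight at most $1/2$. Each has expected distance at least $s/2$ from $Z$. The set $P_0$ has diameter at most $2(2K+1)s\le6Ks$. If it is nonempty, its expected distance from $Z$ is therefore at least $R-6Ks\ge s$.

We have used at most $4G+10\le2^b$ cells. Thus $\Gamma_b\le14K=O(1+(\log m)/b)$.

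### 3.2. Lower bounds

Recall that $\Gamma_b\ge1$. By the triangle inequality, $R(\mu)\ge\frac12\mathbb E\,d(Z,Z')$ for independent $Z,Z'\sim\mu$.

**The Kendall tau, footrule, and Cayley distances.** Fix a ranking and $q=\lfloor m/2\rfloor$ disjoint adjacent pairs in it. Let $\mu$ swap each pair independently with probability $1/2$. The support of $\mu$ is a Hamming cube, scaled by $\kappa=2$ for footrule and by $\kappa=1$ otherwise. So $R(\mu)\ge\kappa q/4$. By Lemma 2,

$$\mathbb E\,d(Z,Q)\le\kappa\sqrt{q\log(1/\mu(Q))}.$$

Every question has a cell of measure at least $2^{-b}$, which gives $\Gamma_b\ge\frac14\sqrt{q/b}$. For an arbitrary code, Lemma 1 and concavity give $q/4\le\alpha\sqrt{qB/n}$.

**The maximum displacement distance.** We may assume that $m$ is large. Take an expander on $N=\lfloor\sqrt m\rfloor$ vertices: a graph of bounded degree in which every set $S$ of at most $N/2$ vertices has $\Omega(|S|)$ outside neighbors [13].

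Reserve a block of $N$ consecutive positions and $N$ alternatives for each vertex $w$, and mark one of these alternatives. For a vertex $u$, let $r(u)$ be the ranking that puts the marked alternative of each block $w$ in position $1+\mathrm{dist}(u,w)$ of that block. The unmarked alternatives keep a fixed order. Between $r(u)$ and $r(v)$, unmarked alternatives move by at most one, and marked ones move by at most $\mathrm{dist}(u,v)$, with equality in block $u$. Thus $r$ is an isometry.

Let $\mu$ be uniform on its image. The degree bound gives $R(\mu)=\Omega(\log m)$. The neighborhoods of a vertex set of density $2^{-\beta}$ cover half the graph after $O(1+\beta)$ steps, and their complements then shrink geometrically. Hence $\mathbb E\,d(Z,Q)=O(1+\log(1/\mu(Q)))$. Both claims follow as in the previous case. This completes the proof of Theorem 2. □

## 4. Total communication and the role of interaction

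The codes of Theorem 1 need many agents, and they keep a weight for every ranking. For Kendall tau and footrule we now give efficient codes, using several rounds, that are optimal for every number of agents. We also determine how much interaction saves.

**Theorem 3.** *Fix $\varepsilon>0$ and $d\in\{d_{KT},d_{FR}\}$. For all $n$, $m$, and $2+\varepsilon\le\alpha\le\sqrt m$, the least cost of a code with ratio $\alpha$ is*

$$\Theta\Big(m\log m+\frac{nm}{\alpha^2}\Big),$$

*and the least cost of a simultaneous code with ratio $\alpha$ is*

$$\Theta\Big(m\log m+\frac{nm\log m}{\alpha^2}\Big).$$

*The constants depend only on $\varepsilon$. Given the sign vectors in (4) below, the codes run in polynomial time.*

Kemeny's rule minimizes $d_{KT}(\pi,\cdot)$. By the triangle inequality, ratio $\alpha$ yields an $(\alpha+1)$-approximate minimizer, and a $\beta$-approximate minimizer yields ratio $\beta+1$. This gives the following corollary.

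**Corollary 1.** *For $4\le\alpha\le\sqrt m-1$, the two expressions in Theorem 3 are the deterministic interactive and simultaneous communication complexities of finding an $\alpha$-approximate Kemeny ranking.*

### 4.1. Upper bounds

We use the following form of Kashin's theorem [16,23]. There are absolute constants $0<c\le1\le C$ such that, for every $s$, there are $N\le Cs$ vectors $\xi_1,\dots,\xi_N\in\{\pm1\}^s$ with

$$c\|x\|_2\le\frac1N\sum_j|\langle\xi_j,x\rangle|\le\Big(\frac1N\sum_j\langle\xi_j,x\rangle^2\Big)^{1/2}\le C\|x\|_2\quad\text{for all }x\in\mathbb R^s.\tag{4}$$

Random vectors work with high probability. Related systems have been used for vector quantization [17].

We also need a way for the agents to send rough approximations without each paying to announce her own scale.

**Lemma 4.** *Fix a rational $\gamma\in(0,1)$. Suppose that $g$ agents hold vectors $w_i\in\mathbb Z^D$ with $\|w_i\|_1\le m^2$. Using $O_\gamma(gD+\log m)$ bits, they can publish a set $I$ of at most $\gamma g$ agents, and vectors $\hat w_i$ for $i\notin I$, such that*

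$$\sum_{i\notin I}\|\hat w_i-w_i\|_1\le\gamma\sum_i\|w_i\|_1.$$

**Proof.** Let $M=\sum_i\|w_i\|_1$. One bit per agent detects the trivial case $M=0$. Otherwise the agents find the least power of two $U_0\ge\max_i\|w_i\|_1$, by taking turns to raise its exponent in unary. This costs $O(g+\log m)$ bits, and $U_0\le2M$.

Set a public threshold $U=2U_0$, and let the agents speak in order.

- If $\|w_i\|_1>U$, agent $i$ says so and joins $I$. Then $U$ is doubled.
- Otherwise she rounds $w_i$ toward zero on a grid whose step is a power of two between $\gamma^2U/(20D)$ and $\gamma^2U/(10D)$, and sends the result. Then $U$ is multiplied by $2^{-\gamma}$.

In signed unary, a rounded vector takes $O_\gamma(D)$ bits. Its error is at most $\gamma^2U/10$.

The threshold is doubled only when it is below $U_0$, so it never exceeds its initial value. Hence $|I|\le\gamma g$. It starts at no more than $4M$, and the doublings add at most $M$ in total. Each turn of the second kind lowers it by at least $\gamma U/2$. The thresholds on those turns therefore sum to at most $10M/\gamma$, and the errors sum to at most $\gamma M$. □

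**The measurements.** Fix $1\le s\le m$, and split $A$ into $D=\lceil m/s\rceil$ blocks of size at most $s$. For $x\in\mathbb R^A$, let $\|x\|_\circ$ be the sum of the Euclidean norms of its blocks. Then $\|x\|_1\le\sqrt s\,\|x\|_\circ$.

Assign the vectors $\xi_j$ to the agents cyclically. Let $T_ix\in\mathbb R^D$ list the inner products of agent $i$'s vector with the blocks of $x$, padded with zeros. Then $\|T_ix\|_1\le\|x\|_1$. Whenever $N$ divides $g$, (4) and Minkowski's inequality give

$$c\|x\|_\circ\le\frac1g\sum_{i\le g}\|T_ix\|_1\le\Big(\frac1g\sum_{i\le g}\|T_ix\|_1^2\Big)^{1/2}\le C\|x\|_\circ.\tag{5}$$

Let $n'$ be the least number of the form $N2^J$, with $J\ge0$, that is at least $n$. Let the agents play $n'$ roles cyclically. Then $n'\le\max\{N,2n\}$, and the average error at most doubles. From now on we treat the roles as agents, and write $t_g=\frac1g\sum_{i\le g}\|\sigma_i-\sigma^*\|_1$.

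**The decoding step.** Suppose that we know vectors $u_1,\dots,u_g$ with $\frac1g\sum_i\|u_i-T_i\sigma_i\|_1\le\eta$. By linear programming, find $x\in[1,m]^A$ minimizing $\frac1g\sum_i\|T_ix-u_i\|_1$. The value at $\sigma^*$ is at most $t_g+\eta$. By (5) and the triangle inequality, $\|x-\sigma^*\|_\circ\le2(t_g+\eta)/c$.

Round $x$ to the nearest integer vector $y$. This at most doubles the error in each coordinate, so

$$\|y-\sigma^*\|_\circ\le4(t_g+\eta)/c.\tag{6}$$

**The simultaneous code.** Every agent sends $T_i\sigma_i$ exactly. We decode with $g=n'$ and $\eta=0$, and output $\mathrm{sort}(y)$. By (1) and (6), the ratio is $O(\sqrt s)$. The cost is $O(n'D\log m)=O(m\log m+nm\log m/s)$.

**The interactive code.** Only the first $N$ agents send $T_i\sigma_i$ exactly. This costs $O(m\log m)$ bits and gives a first estimate $y$. We then run rounds with $g=2N,4N,\dots,n'$ agents, maintaining the invariant

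$$\|y-\sigma^*\|_\circ\le24t_g/c.$$

It holds for $g=N$ by (6).

In each round, apply Lemma 4 to $w_i=T_i(\sigma_i-y)$ for $i\le g$. Set $\hat w_i=0$ for $i\in I$, and decode from $u_i=T_iy+\hat w_i$. Let $e=\|y-\sigma^*\|_\circ$ be the error before the round. We have

$$\|w_i\|_1\le\|T_i(\sigma^*-y)\|_1+\|\sigma_i-\sigma^*\|_1.$$

By (5), the agents outside $I$ contribute at most $\gamma(Ce+t_g)$ to $\eta$. By (5) and Cauchy–Schwarz, those in $I$ contribute at most $C\sqrt\gamma\,e+t_g$. Choose $\gamma$ with $\sqrt\gamma\le c/(32C)$. Then (6) bounds the new error by $12t_g/c+e/4$. Since $e\le24t_{g/2}/c\le48t_g/c$, the invariant is preserved.

Sorting the last estimate gives ratio $O(\sqrt s)$. The rounds cost $O(n'D+J\log m)$ bits, and $J\log m\le J^2+\log^2m=O(n+m)$. The total cost is $O(m\log m+nm/s)$.

For either metric, both codes have ratio $\alpha_0\sqrt s$ for an absolute constant $\alpha_0\ge3$. Taking $s=\lfloor(\alpha/\alpha_0)^2\rfloor$ proves the upper bounds for $\alpha\ge\alpha_0$.

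**Ratios close to two.** First, complete rankings can be decoded with ratio $2$ in polynomial time. Both metrics have the form $\|\psi(\sigma)-\psi(\tau)\|_2^2$, where $\psi$ lists the indicators of pairwise comparisons or of the events $\sigma(a)\le j$. Let $p$ be the mean of the vectors $\psi(\sigma_i)$, and let $v$ be their mean squared distance from $p$. Then $d(\pi,z)=v+\|\psi(z)-p\|_2^2$ for all $z$. The vote $\sigma_i$ whose vector is nearest to $p$ satisfies

$$d(\sigma_i,\sigma^*)\le2v+2\|\psi(\sigma^*)-p\|_2^2=2d(\pi,\sigma^*).$$

For these two metrics, this improves the polynomial-time bound of $3t$ in [21, Theorem 2]. It also settles the simultaneous case for $\alpha<\alpha_0$.

In the interactive case, first obtain a ranking $y$ using $s=1$. Each agent then sends $\|\sigma_i-y\|_1$, followed by $\sigma_i-y$ rounded on a grid of step $\gamma\|\sigma_i-y\|_1/m$. This takes $O_\gamma(m)$ bits. By (1), we obtain a ranking $\hat\sigma_i$ with $d(\hat\sigma_i,\sigma_i)\le2\gamma\|\sigma_i-y\|_1$. These rankings have average error at most $(1+4\gamma(\alpha_0+1))\,d(\pi,\sigma^*)$. For small enough $\gamma$, decoding them as above gives ratio $2+\varepsilon$.

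### 4.2. Lower bounds

The $m!$ unanimous profiles must produce distinct outputs, so every code costs $\Omega(m\log m)$. Theorem 2 gives $\Omega(nm/\alpha^2)$. It remains to gain a factor of $\log m$ for simultaneous codes, and we may assume that $m$ is large. The idea is that a simultaneous ballot must be prepared for $\Theta(\log m)$ scales of noise, each of which needs its own information.

A code with footrule ratio $\alpha$ has Kendall tau ratio $2\alpha$. So let $d=d_{KT}$, and consider a simultaneous code with ratio $\alpha\le2\sqrt m$ and cost $nb$.

Let $J=\lfloor\frac12\log m\rfloor$ and $W=2^J$. For scores $x\in\{0,\dots,W-1\}^A$, let $r(x)$ sort the alternatives by score, with a fixed tie-breaking order. Call $x$ *spread* if no score occurs more than $2m/W$ times. If $x$ is spread, then for every $x'$,

$$d(r(x),r(x'))\le\frac{10m}W\|x-x'\|_1.\tag{7}$$

Indeed, charge each reversed pair to a member $a$ whose score changes the most, say by $\Delta\ge1$. In $x$, the other member's score is within $2\Delta$ of $x_a$. So $a$ is charged at most $(4\Delta+1)\cdot2m/W\le10\Delta m/W$ times.

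By a Chernoff bound, a uniform score vector fails to be spread with probability at most $\sqrt m\,e^{-\sqrt m/3}$. This event contributes $o(1)$ to any expected distance.

Let $X$ be a uniform score vector, and let $X^l\in\{0,1\}^A$ list its $l$-th most significant digits. Define

$$M_i=e_i(r(X)),\qquad I_{i,l}=I(M_i;X^l\mid X^{<l}),\qquad I_l=\frac1n\sum_iI_{i,l},$$

where $I(\cdot\,;\cdot\mid\cdot)$ is conditional mutual information. The chain rule gives $\sum_lI_l\le b$.

Fix $1\le j\le J$. Obtain $X'$ from $X$ by independently resampling all digits at levels $j,\dots,J$. The ballots $M_1,\dots,M_n$ come from a unanimous profile, so they are decoded to $r(X)$. With $Q_i=e_i^{-1}(M_i)$, inequality (2) gives

$$\mathbb E\,d(r(X),r(X'))\le\frac\alpha n\sum_i\mathbb E\,d(r(X'),Q_i).\tag{8}$$

Consider the left side. Two alternatives share their first $j-1$ digits with probability $2^{1-j}$. Given this, their $j$-th digits order them oppositely in $X$ and $X'$ with probability $1/8$. The left side is thus at least $m^22^{-j}/16$.

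For the right side, condition on $(X^{<j},M_i)$. The remaining digits of $X'$ are still uniform. Order them by level, and use Lemma 2 to couple $X'$ with a vector $Y$ that has the conditional law of $X$. Then $r(Y)\in Q_i$. Averaged over the conditioning, the entropy deficits at level $l\ge j$ sum to

$$m-H(X^l\mid X^{<l},M_i)=I_{i,l}.$$

By concavity, $\mathbb E\|X'-Y\|_1\le\sum_{l\ge j}W2^{-l}\sqrt{mI_{i,l}}$. Apply (7) with $x=X'$, average over $i$ using concavity again, and substitute into (8):

$$\frac{m^22^{-j}}{16}\le10\alpha m^{3/2}\sum_{l\ge j}2^{-l}\sqrt{I_l}+o(\alpha).$$

Since $m^22^{-j}\ge m^{3/2}$, the last term is at most half the left side. Hence

$$\frac{\sqrt m}{320\alpha}\le\sum_{l\ge j}2^{j-l}\sqrt{I_l}.$$

Summing over $j$ gives $J\sqrt m/(320\alpha)\le2\sum_l\sqrt{I_l}\le2\sqrt{Jb}$. Therefore $b\ge Jm/(640\alpha)^2$. This completes the proof of Theorem 3. □

### 4.3. The other two metrics

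At constant ratio, interaction saves only a constant factor for the Cayley distance. For maximum displacement, the saving is exponential.

**Theorem 4.**

1. *For $d_{CY}$ and $n\ge2m$, there is a simultaneous code with ratio $16$ and at most $m$ bits per agent.*
2. *For $d_{MD}$, every fixed $\alpha\ge1$, and sufficiently large $m$, every simultaneous code with ratio $\alpha$ costs $\Omega(nm\log m/\alpha^2)$.*

**Proof of part 1.** Identify the positions with distinct vectors in $\mathbb F_2^{\lceil\log m\rceil}$. This space has $L<2m$ linear functionals, and exactly half of them separate any two given positions. Use only the first $L\lfloor n/L\rfloor\ge n/2$ agents, and assign functionals $\chi_i$ to them evenly. Agent $i$ sends $e_i(\sigma_i)=(\chi_i(\sigma_i(a)))_{a\in A}$.

Output the ranking $y$ that minimizes the average Hamming distance between $e_i(y)$ and the ballot of agent $i$. For $\sigma^*$ this average is at most $4d(\pi,\sigma^*)$. The average distance between $e_i(y)$ and $e_i(\sigma^*)$ equals $h(y,\sigma^*)/2$. Thus $d(y,\sigma^*)\le h(y,\sigma^*)\le16d(\pi,\sigma^*)$.

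**Proof of part 2.** We smooth the ballots and let their information telescope over scales. A similar telescoping appears in tree embeddings [11].

Let the cost be $nb$. For $x\in[0,1]^A$, let $r(x)$ sort by score, with a fixed tie-breaking order. Let $\Delta(x)$ be the supremum of $\big|\#\{a:x_a\in I\}-m|I|\big|$ over intervals $I\subseteq[0,1]$. The Dvoretzky–Kiefer–Wolfowitz inequality [10] implies that $\Delta$ has mean $O(\sqrt m)$ under the uniform distribution.

For each possible ballot $v$ of agent $i$, let $f_{i,v}(x)$ be the $\ell_\infty$ distance from $x$ to $\{x':e_i(r(x'))=v\}$. If all scores move by at most $u$, an alternative can pass only those whose scores were within $2u$ of its own. Hence

$$d(r(x),e_i^{-1}(v))\le4mf_{i,v}(x)+\Delta(x).\tag{9}$$

For $\lambda>0$, let $P_{i,x}$ be the distribution on these ballots that is proportional to $\exp(-\lambda f_{i,v}(x))$. Define

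$$g_i(\lambda,x)=\sum_vP_{i,x}(v)f_{i,v}(x)=-\frac{\partial}{\partial\lambda}\ln\sum_ve^{-\lambda f_{i,v}(x)}.$$

The last sum lies between $1$ and $2^{b_i}$. So the average $g(\lambda)$ of $g_i(\lambda,x)$, over $i$ and uniform $x$, satisfies

$$\int_0^\infty g(\lambda)\,d\lambda\le b.\tag{10}$$

Each $f_{i,v}$ is 1-Lipschitz in $\ell_\infty$, so $\sum_a|\partial_af_{i,v}|\le1$ almost everywhere. Moreover,

$$\partial_aP_{i,x}(v)=-\lambda P_{i,x}(v)\Big(\partial_af_{i,v}-\sum_{v'}P_{i,x}(v')\,\partial_af_{i,v'}\Big).$$

It follows that $\sum_a\|\partial_aP_{i,x}\|_1\le2\lambda$ almost everywhere.

Fix $w\in[m^{-1/4},1/2]$ and let $\lambda=m/(8\alpha w)$. Choose $a$ uniformly, choose $X$ uniformly subject to $X_a\le1/2$, and obtain $X'$ by adding $w$ to $X_a$. Given $a$, the point at any fixed offset along the segment from $X$ to $X'$ has density at most $2$ on the cube. Integrating along this segment bounds the expected total variation distance between $P_{i,X}$ and $P_{i,X'}$ by $2\lambda w/m=1/(4\alpha)$.

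The distance $K=d(r(X),r(X'))$ is the number of alternatives that $a$ passes. So $\mathbb EK=(m-1)w$ and $K\le mw+\Delta(X)$.

For each agent, draw $v\sim P_{i,X}$ and $v'\sim P_{i,X'}$ from a maximal coupling. If $v=v'$, give her that ballot. Otherwise give her $e_i(r(X))$. Let $Q_i$ be the set of rankings that produce her ballot. By (9) in the first case, and the bound on $K$ in the second,

$$d(r(X),Q_i)+d(r(X'),Q_i)\le4m\big(f_{i,v}(X)+f_{i,v'}(X')\big)+\Delta(X)+\Delta(X')+mw\,\mathbb 1[v\ne v'].$$

By (2) and the triangle inequality, $K$ is at most $\alpha$ times the average of the left side over $i$. Taking expectations and using the density bound,

$$(m-1)w\le16\alpha m\,g(\lambda)+O(\alpha\sqrt m)+mw/4.$$

Since $mw\ge m^{3/4}$, for large $m$ this gives $g(\lambda)\ge w/(32\alpha)=m/(256\alpha^2\lambda)$. As $w$ varies, $\lambda$ ranges over an interval whose endpoints differ by a factor of $m^{1/4}/2$. By (10),

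$$b\ge\frac m{256\alpha^2}\ln\frac{m^{1/4}}2.\qquad\square$$

## 5. Codes for known average error

The optimal rule of [21] receives a bound $t$ on the average error. If the ballots may also depend on $t$, only one scale of noise matters. Let $k(t,b)$ be the least worst-case error of a code of cost at most $nb$, under the promise $d(\pi,\sigma^*)\le t$.

**Theorem 5.** *There is an absolute constant $C_0$ with the following property. Let $d\in\{d_{KT},d_{FR},d_{CY}\}$ have diameter $\Lambda$. For $t\ge2$, integer $b\ge1$, and $n\ge C_0m\log m$,*

$$k(t,b)=\Theta\Big(\min\Big\{\Lambda,\ t+\min\big\{t^2/b,\ t\sqrt{m/b}\big\}\Big\}\Big).$$

*A simultaneous code with $b$ bits per agent attains the upper bound. The lower bound holds for every $n$.*

In particular, $O(t)$ bits per agent suffice for error $O(t)$ in this setting, however many alternatives there are.

**Proof of the upper bound.** Let $D=\max\{1,\lfloor b/17\rfloor\}$ and $\rho=Lt$, for a constant $L$ chosen below. Independently give each agent a random sketch $T_i$ of dimension $D$, and a random coloring of the grid $(\rho/D)\mathbb Z^D$ by $b$-bit strings. She rounds $T_i\phi(\sigma_i)$ down to the grid and sends its color.

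Let $G_i(z)$ be the set of grid points within $\ell_1$ distance $5\rho$ of $T_i\phi(z)$. It has at most $2^D\binom{7D}D\le2^{8D}$ elements. By (3), it contains the agent's grid point whenever $d(\sigma_i,z)\le\rho$.

Say that agent $i$ *separates* $z$ and $z'$ if no color occurs in both $G_i(z)$ and $G_i(z')$. If the two sets are disjoint, this has probability at least an absolute constant. For $b\ge17$, use a union bound over pairs of points. For $b<17$, both sets have bounded size.

Lemma 3 and (3) give $\|T_i\phi(z)-T_i\phi(z')\|_1>10\rho$, and hence disjointness, with probability at least $1/16$ whenever

$$d(z,z')>80\rho+\min\big\{6400\rho^2/D,\ 80\rho\sqrt{2m/D}\big\}.\tag{11}$$

So each agent separates such a pair with probability at least an absolute constant $p>0$, which does not depend on $L$. Apply a Chernoff bound and a union bound over at most $(m!)^2$ pairs. For large enough $C_0$, we can fix the sketches and colorings so that more than $pn/2$ agents separate every pair satisfying (11).

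Set $L=4/p$. Output any $z$ such that, for all but at most $pn/4$ agents, the ballot is a color of $G_i(z)$. By Markov's inequality, $\sigma^*$ qualifies. Two qualifying rankings are separated by at most $pn/2$ agents, so they violate (11). This proves the upper bound.

**Proof of the lower bound.** Even with complete rankings, the error is at least the largest attainable distance not exceeding $t$ [21, Theorem 4]. This is $\Omega(\min\{\Lambda,t\})$. We may therefore assume $m\ge16$ and $t\ge512b$.

Choose an integer $w\ge16$ and a positive multiple $q\le m$ of $w$ such that $8w\sqrt{qb}\le t$. Divide the first $q$ alternatives of a fixed ranking into consecutive blocks of size $w$. For $x\in\{0,1\}^q$, let $r(x)$ sort each block by the bits of $x$, keeping the original order within ties. Flipping one bit moves one alternative within its block, so it changes $r(x)$ by distance at most $2w$.

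For uniform $X$, Lemmas 1 and 2 give a transcript with

$$\mathbb E\,\frac1n\sum_id(r(X),Q_i)\le2w\sqrt{qb}\le t/4.$$

By Markov's inequality, $r(x)$ is a possible ground truth for this transcript for at least three quarters of all $x$. Hence, for at least half of all $x$, both $r(x)$ and $r(\bar x)$ are possible, where $\bar x$ is the complement of $x$.

If block $j$ contains $n_j$ ones, then

$$d_{KT}(r(x),r(\bar x))=\sum_jn_j(w-n_j)=\frac{qw}4-\sum_j(n_j-w/2)^2.$$

The last sum has mean $q/4$, so it exceeds $qw/8$ with probability at most $1/8$. Some two possible ground truths are thus at Kendall tau distance at least $qw/8$, and their footrule distance is no smaller. No alternative moves by more than $w$, so their Cayley distance is at least $q/16$. The worst-case error is at least half the distance between them.

If $t\le128\sqrt{mb}$, take $w=16$ and $q=16\lfloor t^2/(512^2b)\rfloor$. This gives error $\Omega(t^2/b)$ for all three metrics.

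Otherwise, for Cayley take $w=16$ and $q=16\lfloor m/16\rfloor$, which gives $\Omega(\Lambda)$. For Kendall tau and footrule take $w=\min\{m,\lfloor t/(8\sqrt{mb})\rfloor\}$ and $q=w\lfloor m/w\rfloor$, which gives $\Omega(\min\{m^2,t\sqrt{m/b}\})$. □

## 6. Discussion

**What to ask.** The Kendall tau ballots of Section 4 split each block of alternatives into two groups and ask how much better one group is ranked than the other, in total. A single adjacent swap can reverse a pairwise comparison, but it barely changes such a total. This explains the gap between the ratio $\Omega(m/b)$ of Example 1 and the optimal $\Theta(\sqrt{m/b})$ for $b\le m$. Bits are only one measure of effort, and an agent may need to know her whole ranking to answer these questions. The lower bounds apply to every deterministic ballot format, including those that people find easier.

**Randomization.** Copying a random agent costs $O(m\log m)$ bits and has expected error $t$, provided that the errors are fixed before the agent is drawn. Our codes remain correct when the errors depend on who is asked and on what is asked. Our lower bounds do not cover randomness that is hidden from the adversary.

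**Open problems.** For Cayley and maximum displacement, we have determined the length of simultaneous ballots only at sufficiently large constant ratios. The full tradeoffs remain open. We also do not know whether $O(m)$ bits per agent can achieve ratio exactly $2$ for Kendall tau.
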